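# A Short Proof for Distributionally Robust Offline Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2022) state an $\tilde O(d^{1/2}/N^{1/2})$ suboptimality bound for distributionally robust value iteration with $d$ linear features, $N$ well-explored trajectories and a Kullback–Leibler (KL) ambiguity set. We give a short proof of this guarantee. We apply Hoeffding's inequality to one finite family of level sets, which controls all values of the dual variable at once. The proof needs no self-normalized martingale inequality, no net for the dual variable and no decomposition along trajectories. The resulting bound has explicit constants and smaller logarithmic factors. It implies the printed bound except when the robustness level and the failure probability are both small, and we show that the printed bound is false in that regime.

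## 1 Introduction

Offline reinforcement learning (RL) computes a policy from logged trajectories. Its distributionally robust version asks that the policy also perform well when the dynamics differ from those that produced the log. Ma et al. (2022) study this problem with linear features. Their main result, Theorem 4.1 of that paper, bounds the suboptimality of an algorithm called DRVI-L independently of the numbers of states and actions.

Each step of DRVI-L regresses $e^{-\widehat V/\beta}-1$ on the features, adds one, takes a logarithm and optimizes over a dual variable $\beta$. Both $\widehat V$ and $\beta$ depend on the data. The original analysis handles this with a self-normalized martingale inequality, separate nets for $\widehat V$ and $\beta$, and five perturbation lemmas. It then uses two value-difference lemmas, whose proofs Liu and Xu (2024) report to be flawed. This leads to our question:

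*How little is needed to prove the guarantee for DRVI-L?*

Our contributions are the following.

1. We prove the guarantee with two short lemmas and a backward induction (Theorem 4.1, proved in Appendix A). The only probabilistic inputs are the Hoeffding and matrix Chernoff inequalities. The high-probability event involves neither the dual variable nor the ambiguity radius.
2. We cover both natural readings of the assumption on the dual variable. In particular, it suffices to impose it on the optimal value function.
3. We show by examples where the printed statement needs care: the range of the dual search (Section 3), the clipping step (Section 5.1) and the dependence on the failure probability (Section 5.2).

We do not treat the pessimistic and misspecified extensions in Ma et al. (2022).

### 1.1 Related Work

**Linear Function Approximation:** Jin et al. (2020) handle data-dependent value functions by discretizing their parameters, and Jin et al. (2021) carry this method to offline RL. We keep this idea, in the form of rounding to a grid. Viewing ridge regression as an estimate of a measure is also standard, as is conditioning on the design.

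**Robust MDP and RL:** Robust dynamic programming is due to Iyengar (2005) and Nilim and El Ghaoui (2005), and factored ambiguity sets to Goyal and Grand-Clément (2023). Our final induction is the classical sup-norm argument for greedy policies (Singh and Yee, 1994). We control the logarithm through a relative error, as Yang et al. (2022) do in the tabular case. Passing from level sets to all monotone transforms is the familiar combination of the Dvoretzky–Kiefer–Wolfowitz inequality with integration by parts. Prashanth et al. (2016) and Huang et al. (2026) use arguments of this kind in risk-sensitive and robust RL, for ordinary empirical measures. We apply the idea to signed regression weights.

The closest later works analyze different algorithms. Blanchet et al. (2023) treat KL ambiguity by double pessimism, using a function class indexed by both the value parameter and the dual variable. Liu and Xu (2024) and Wang et al. (2024) treat total variation ambiguity, using a reference-advantage decomposition and subsampling, respectively. Tang et al. (2025) replace the KL constraint by a penalty, which fixes the dual variable. We know of no other proof of the guarantee for DRVI-L itself.

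## 2 Preliminary

### 2.1 MDP Structure and Notations

We consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, initial distribution $\mu$, kernels $P_h$ and deterministic rewards $r_h\in[0,1]$. For a signed measure $\psi$ on $\mathcal S$, write $\psi(f)=\sum_s\psi(s)f(s)$. The map $\operatorname{clip}_h$ projects each coordinate onto $[0,H-h+1]$. The $i$-th unit vector is $\mathbf e_i$, and the all-ones vector is $\mathbf 1$.

### 2.2 Distributionally Robust Offline RL

Let $R(\pi,\mathcal P)$ be the smallest expected return of a Markov policy $\pi$ over a set $\mathcal P$ of transition models, and let
$$\operatorname{SubOpt}(\pi;\mathcal P)=\sup_{\pi'}R(\pi',\mathcal P)-R(\pi,\mathcal P).$$
The learner observes $N$ independent trajectories $(s_h^\tau,a_h^\tau,r_h^\tau)_{h\le H}$, $\tau\in[N]$. They are generated by a fixed behavior policy $\bar\pi$ under the nominal kernels $P_h$.

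### 2.3 Linear MDP

**Definition 2.1 (Soft State Aggregation).** The known features $\phi(s,a)\in\mathbb R^d$ are probability vectors, and
$$P_h(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\,\psi_{h,i},\qquad r_h(s,a)=\phi(s,a)^\top\theta_h,$$
where the factors $\psi_{h,i}$ are distributions on $\mathcal S$ and $\|\theta_h\|_2\le\sqrt d$.

Write $V_\nu(s)=\max_a\phi(s,a)^\top\nu$ and $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$. Ridge regression with parameter $\lambda=1$ has Gram matrix and weights
$$\Lambda_h=I+\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top,\qquad \alpha_{h,i}^\tau=\mathbf e_i^\top\Lambda_h^{-1}\phi_h^\tau .$$
Its estimates of $\theta_{h,i}$ and $\psi_{h,i}(f)$ are
$$\widehat\theta_{h,i}=\sum_\tau\alpha_{h,i}^\tau r_h^\tau,\qquad \widehat\psi_{h,i}(f)=\sum_\tau\alpha_{h,i}^\tau f(s_{h+1}^\tau).$$

## 3 Motivating Example

The measure $\widehat\psi_{h,i}$ need not be a probability distribution. Drop the index $h$, let $d=2$, and suppose each of the features $(1,0)$ and $(2/3,1/3)$ is observed $n>9$ times. Then
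$$\Lambda=\begin{pmatrix}1+13n/9&2n/9\\2n/9&1+n/9\end{pmatrix}.$$
The weight of a sample $(1,0)$ in $\widehat\psi_2$ is $-2n/(9\det\Lambda)<0$. The empirical Bellman update therefore need not be monotone. Our proof uses only the linearity of $\widehat\psi$ and the size of its weights, and it propagates errors through population operators.

Moreover, $\sum_\tau\phi^\tau=(\Lambda-I)\mathbf 1$ gives
$$1-\widehat\psi_1(\mathcal S)=(\Lambda^{-1}\mathbf 1)_1=\frac{1-n/9}{\det\Lambda}<0 .$$
DRVI-L takes the logarithm of $1-\widehat\psi_1(1-e^{-V/\beta})$. For $V>0$, this quantity is negative near $\beta=0$ and tends to $1$ as $\beta\to\infty$. It crosses zero, so the empirical dual objective is unbounded however large $n$ is.

The dual search must therefore be restricted. The main text of Ma et al. writes a supremum over $\beta\ge0$, but their algorithm takes a lower bound $\underline\beta$ as input, and their proof defines the estimator on the interval $I_h$ below. We use the definition in their proof.

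## 4 Linear Function Approximation

### 4.1 Ambiguity Set Structure

**Assumption 4.1 ($d$-rectangular Model).** The nominal MDP satisfies Definition 2.1. The set $\mathcal P$ is obtained by replacing each factor $\psi_{h,i}$, independently of the others, by any distribution $\psi'$ with $D_{\rm KL}(\psi'\|\psi_{h,i})\le\rho$, where $\rho>0$.

The robust Bellman operator is
$$(\mathbb B_hV)(s,a)=\sum_i\phi_i(s,a)\Big(\theta_{h,i}+\min_{D_{\rm KL}(\psi'\|\psi_{h,i})\le\rho}\psi'(V)\Big).$$
Starting from zero at step $H+1$, define
$$V_h^\pi(s)=\sum_a\pi_h(a\mid s)(\mathbb B_hV_{h+1}^\pi)(s,a),\qquad V_h^*(s)=\max_a(\mathbb B_hV_{h+1}^*)(s,a).$$
By backward induction, the value of $\pi$ in any model of $\mathcal P$ is at least $V_h^\pi$. The minimizing factors do not depend on $(s,a)$, so they form one model that attains equality everywhere. Thus $R(\pi,\mathcal P)=\mu(V_1^\pi)$. Since $\mathbb B_h$ is monotone, $V^*$ dominates every $V^\pi$, and its greedy policy attains it. Hence
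$$\operatorname{SubOpt}(\pi;\mathcal P)=\mu(V_1^*-V_1^\pi).$$

The algorithm is built on the classical KL duality formula (Hu and Hong, 2013). For every $V:\mathcal S\to\mathbb R$,
$$\min_{D_{\rm KL}(\psi'\|\psi_{h,i})\le\rho}\psi'(V)=\sup_{\beta>0}F_{h,i}(V,\beta),\qquad F_{h,i}(V,\beta)=-\beta\log\psi_{h,i}(e^{-V/\beta})-\beta\rho. \tag{1}$$

### 4.2 Distributionally Robust Value Iteration

**Assumption 4.2 (Well-explored Dataset).** For some $\underline c>0$ and all $h$, we have $\mathbb E_{\bar\pi}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\underline c\,I$.

> **Algorithm 1: DRVI-L (Ma et al., 2022), with $\lambda=1$.**
> The inputs are $\underline\beta>0$ and the dataset. Put $I_h=[\underline\beta,(H-h+1)/\rho]$ and $\widehat V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. If $h=H$, set $\widehat w_h=0$. Otherwise set
> $$\widehat w_{h,i}=\sup_{\beta\in I_h}\Big\{-\beta\log\Big(1-\widehat\psi_{h,i}\big(1-e^{-\widehat V_{h+1}/\beta}\big)\Big)-\beta\rho\Big\}.$$
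> 2. Set $\widehat\nu_h=\operatorname{clip}_h(\widehat\theta_h+\widehat w_h)$ and $\widehat Q_h=\phi^\top\widehat\nu_h$.
> 3. Let $\widehat\pi_h$ be greedy for $\widehat Q_h$, and set $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$.

If the logarithm is undefined somewhere on $I_h$, then $\widehat w_{h,i}$ may be set arbitrarily.

Ma et al. assume that the optimal dual variables are at least $\underline\beta$, without specifying the function $V$ in (1). Their proof uses version (a) below. We allow either version.

**Assumption 4.3 (Dual Lower Bound).** At least one of the following holds.

- (a) For all $h<H$ and $i\in[d]$, the function $F_{h,i}(\widehat V_{h+1},\cdot)$ has a maximizer $\beta^*\ge\underline\beta$.
- (b) For all $h<H$ and $i\in[d]$, the function $F_{h,i}(V^*_{h+1},\cdot)$ has a maximizer $\beta^*\ge\underline\beta$.

Such a maximizer lies in $I_h$, because the maximum is nonnegative by (1) and is at most $H-h-\beta^*\rho$.

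The coordinatewise clipping in step 2 presupposes $\theta_h\in[0,1]^d$. Section 5.1 shows that the algorithm can fail otherwise, and then treats general $\theta_h$.

**Theorem 4.1.** *Suppose Assumptions 4.1–4.3 hold and $\theta_h\in[0,1]^d$ for all $h$. Let $\delta\in(0,1)$ and $N\ge(40/\underline c)\log(4dH/\delta)$. With probability at least $1-\delta$,*
$$\operatorname{SubOpt}(\widehat\pi;\mathcal P)\le17\,\underline\beta\big(e^{H/\underline\beta}-1\big)H\sqrt{\frac{L}{\underline c\,N}},\qquad L=(d+1)\log(HN)+\log\frac{4dH}{\delta}.$$

The bound printed by Ma et al. is
$$\operatorname{SubOpt}(\widehat\pi;\mathcal P)\le c_1\underline\beta\big(e^{H/\underline\beta}-1\big)H\sqrt{\frac{d\zeta_1}{N}}+c_2\underline\beta^{1/2}\big(e^{H/\underline\beta}-1\big)H^{3/2}\sqrt{\frac{\zeta_2}{N}}. \tag{2}$$
Here $c_1,c_2$ depend only on $\underline c$, and
$$\zeta_1=\log\big(2N+16Nd^{3/2}H^2e^{H/\underline\beta}\big),\qquad \zeta_2=\log\frac{2dNH^3}{\delta\rho},$$
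with $\zeta_2\ge0$ understood.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, suppose that $\underline\beta\le H$ or that*
$$\log(1/\delta)\le d\zeta_1+(H/\underline\beta)\,\zeta_2. \tag{3}$$
*Then (2) holds with probability at least $1-\delta$, with $c_1=34/\sqrt{\underline c}$ and $c_2=17/\sqrt{\underline c}$.*

Condition (3) holds for every $\delta\ge N^{-d}$. In the remaining regime, (2) is false in general (Proposition 5.1), while Theorem 4.1 still applies. The factor $\underline c^{-1/2}$ is the one that appears in the original argument. Unlike $\zeta_1$ and $\zeta_2$, the quantity $L$ contains neither $H/\underline\beta$ nor $\log(1/\rho)$.

## 5 Extensions

The results of this section are not used in the proof of Theorem 4.1.

### 5.1 General Reward Vectors

Definition 2.1 allows $\theta_h\notin[0,1]^d$, and then Algorithm 1 can be inconsistent. Take $H=1$, one state, and three actions with features $(\frac12,\frac12,0)$, $\mathbf e_2$ and $\mathbf e_3$. Let $\theta_1=(\frac32,0,\frac35)$ and let the behavior policy be uniform. The rewards are $\frac34,0,\frac35$, but the estimates $\widehat Q_1$ converge to $\frac12,0,\frac35$. The suboptimality therefore converges to $\frac3{20}$.

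Clipping the $Q$-function instead of its coefficients removes the problem.

**Theorem 5.1.** *Replace step 2 by $\widehat\nu_h=\widehat\theta_h+\widehat w_h$ and $\widehat Q_h=\operatorname{clip}_h(\phi^\top\widehat\nu_h)$, and drop the condition $\theta_h\in[0,1]^d$. Then Theorem 4.1 holds with $\log(7dHN)$ in place of $\log(HN)$, and Corollary 4.1 holds unchanged.*

### 5.2 Dependence on the Failure Probability

In (2), $\delta$ appears only in the second term, whose coefficient vanishes as $\underline\beta\to\infty$. This comes from Lemma F.1 of Ma et al., where a logarithm containing $1/\delta$ is bounded by $(H/\beta)\zeta_2$. That step fails for large $\beta$, and no other argument can replace it.

**Proposition 5.1.** *Fix any $c_1,c_2$ and any learning algorithm. There are an instance and parameters $N,\delta$ satisfying the hypotheses of Theorem 4.1, with $d=H=2$, $\underline c=1/2$ and both versions of Assumption 4.3, for which the learned policy violates (2) with probability greater than $\delta$.*

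## A Proof of Theorem 4.1

Put
$$K=H-1,\qquad \sigma=\sqrt{\frac{2}{\underline cN}},\qquad \varepsilon=2\sigma\sqrt L,\qquad \Gamma=\underline\beta\big(e^{H/\underline\beta}-1\big)=\int_0^He^{t/\underline\beta}\,dt\ge1 .$$
Since $\|\phi\|_2\le1$, we have $\underline c\le1$. The condition on $N$ then gives $N\ge40$, $L\ge d$ and $\sigma\le1\le\sigma\sqrt N$.

We will show that $\operatorname{SubOpt}(\widehat\pi;\mathcal P)\le6H\varepsilon\Gamma$, which suffices because $12\sqrt2<17$. The suboptimality never exceeds $H$, so we may assume
$$\varepsilon\Gamma\le1/4. \tag{4}$$

**Lemma A.1.** *With probability at least $1-\delta$, we have $\|\widehat\theta_h-\theta_h\|_\infty\le\varepsilon$ for all $h$, and*
$$\big|(\widehat\psi_{h,i}-\psi_{h,i})(g\circ V_\nu)\big|\le\varepsilon\,(g(K)+1)$$
*for all $h<H$, all $i\in[d]$, all $\nu\in[0,K]^d$, and all nondecreasing $1$-Lipschitz functions $g$ on $[0,K]$ with $g(0)=0$.*

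*Proof.* **Weights.** By the matrix Chernoff inequality (Lemma D.1), $\Lambda_h^{-1}\preceq\sigma^2I$ for all $h$, except with probability $Hde^{-\underline cN/8}\le\delta/2$. Write $\alpha=(\alpha_{h,i}^\tau)_\tau$ and $D=\widehat\psi_{h,i}-\psi_{h,i}$. On this event, the identity $\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top=\Lambda_h-I$ gives
$$\|\alpha\|_2^2=(\Lambda_h^{-1}-\Lambda_h^{-2})_{ii}\le\sigma^2$$
and, whenever $\|x\|_2\le\sqrt d$,
$$\Big|\sum_\tau\alpha^\tau(\phi_h^\tau)^\top x-x_i\Big|=\big|(\Lambda_h^{-1}x)_i\big|\le\sigma^2\sqrt d\le\varepsilon/2. \tag{5}$$
Taking $x=\theta_h$ proves the first claim.

**Level sets.** Let $G=\{0,1/N,2/N,\dots,K\}$, and consider the sets
$$E=\{s:V_u(s)\ge t\},\qquad u\in G^d,\ t\in G.$$
There are at most $(HN)^{d+1}$ of them, and they do not depend on the data.

Fix $h<H$, $i$ and $E$, and put $x=(\psi_{h,j}(E))_{j\le d}$. Condition on the pairs $(s_h^\tau,a_h^\tau)_{\tau\le N}$. Then $\alpha$ is fixed, and the indicators $\mathbb 1\{s_{h+1}^\tau\in E\}$ are independent with means $(\phi_h^\tau)^\top x$. By Hoeffding's inequality (Lemma D.2),
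$$\Big|\widehat\psi_{h,i}(E)-\sum_\tau\alpha^\tau(\phi_h^\tau)^\top x\Big|\le\|\alpha\|_2\sqrt L$$
except with probability $2e^{-L}$. Summed over $h$, $i$ and $E$, these probabilities total at most $2Hd(HN)^{d+1}e^{-L}=\delta/2$. Together with (5), this shows that with probability at least $1-\delta$,
$$|D(E)|\le\varepsilon\quad\text{for all }h<H,\ i\text{ and }E. \tag{6}$$

**Rounding.** Given $\nu$, round its coordinates down to obtain $u\in G^d$. Then round the values of $V_u$ down to obtain $W:\mathcal S\to G$. Since the features are probability vectors, $0\le V_\nu-W\le2/N$. Also,
$$g\circ W=\sum_{t\in G,\ t>0}\big(g(t)-g(t-1/N)\big)\,\mathbb 1\{V_u\ge t\}.$$
The coefficients are nonnegative and sum to $g(K)$, so (6) gives $|D(g\circ W)|\le\varepsilon g(K)$. Finally,
$$|D(g\circ V_\nu-g\circ W)|\le\frac2N\big(1+\|\alpha\|_1\big)\le\frac2N\big(1+\sigma\sqrt N\big)\le\frac{4\sigma}{\sqrt N}\le\varepsilon.\qquad\square$$

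Let $\mathbb T_h$ be the update of Algorithm 1 computed with the true parameters:
$$\mathbb T_hV=\phi^\top\operatorname{clip}_h\big(\theta_h+w_h(V)\big),$$
where $w_{h,i}(V)=\sup_{\beta\in I_h}F_{h,i}(V,\beta)$ for $h<H$, and $w_H=0$.

**Lemma A.2.** *On the event of Lemma A.1, $\|\widehat Q_h-\mathbb T_h\widehat V_{h+1}\|_\infty\le3\varepsilon\Gamma$ for all $h$.*

*Proof.* Fix $h<H$, $i$ and $\beta\ge\underline\beta$. Put
$$Z=\psi_{h,i}\big(e^{-\widehat V_{h+1}/\beta}\big),\qquad \widehat Z=1-\widehat\psi_{h,i}\big(1-e^{-\widehat V_{h+1}/\beta}\big),\qquad y=\widehat Z/Z-1.$$
Lemma A.1 applies to $\nu=\widehat\nu_{h+1}$ and $g(v)=\beta(1-e^{-v/\beta})$, and gives $\beta|\widehat Z-Z|\le\varepsilon(g(K)+1)$. We also have $Z\ge e^{-K/\beta}$, $g(K)\le\beta$ and, from $e^z\ge1+z$,
$$\int_K^He^{t/\beta}\,dt\ge e^{K/\beta}\Big(1+\frac1{2\beta}\Big).$$
Therefore
$$\beta|y|\le\varepsilon e^{K/\beta}\big(g(K)+1\big)=\varepsilon\Big(\int_0^Ke^{t/\beta}dt+e^{K/\beta}\Big)\le\varepsilon\Gamma$$
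and, using (4),
$$|y|\le\varepsilon e^{K/\beta}(1+1/\beta)\le2\varepsilon\Gamma\le1/2.$$
Thus $\widehat Z>0$, and the empirical and true dual objectives differ by
$$\beta|\log(1+y)|\le2\beta|y|\le2\varepsilon\Gamma.$$
Their suprema over $I_h$ differ by no more, so $\|\widehat w_h-w_h(\widehat V_{h+1})\|_\infty\le2\varepsilon\Gamma$. This is trivial for $h=H$. The reward estimate adds at most $\varepsilon\le\varepsilon\Gamma$. Neither clipping nor averaging against $\phi(s,a)$ increases the error. $\square$

*Proof of Theorem 4.1.* We use two properties of the population operators.

- If $U\le V+x$ for a constant $x\ge0$, then $\mathbb B_hU\le\mathbb B_hV+x$ and $\mathbb T_hU\le\mathbb T_hV+x$. This is immediate from the definitions.
- If $0\le V\le H-h$, the coefficients of $\mathbb B_hV$ lie in $[0,H-h+1]$ and are fixed by $\operatorname{clip}_h$. Hence (1) gives $\mathbb T_hV\le\mathbb B_hV$. Equality holds if $h=H$ or if every $F_{h,i}(V,\cdot)$ has a maximizer in $I_h$.

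Work on the event of Lemma A.1, and put $\eta=3\varepsilon\Gamma$. We prove by backward induction that
$$V_h^*-(H-h+1)\eta\ \le\ \widehat V_h\ \le\ V_h^{\widehat\pi}+(H-h+1)\eta. \tag{7}$$
All terms vanish at $h=H+1$. Assume (7) at step $h+1$. By Lemma A.2,
$$\widehat Q_h\le\mathbb B_h\widehat V_{h+1}+\eta\le\mathbb B_hV_{h+1}^{\widehat\pi}+(H-h+1)\eta.$$
Averaging over $\widehat\pi_h$ gives the right inequality in (7).

For the left inequality, versions (a) and (b) of Assumption 4.3 give, respectively,
$$\mathbb B_hV_{h+1}^*\le\mathbb B_h\widehat V_{h+1}+(H-h)\eta=\mathbb T_h\widehat V_{h+1}+(H-h)\eta,$$
$$\mathbb B_hV_{h+1}^*=\mathbb T_hV_{h+1}^*\le\mathbb T_h\widehat V_{h+1}+(H-h)\eta.$$
In both cases Lemma A.2 yields $\mathbb B_hV_{h+1}^*\le\widehat Q_h+(H-h+1)\eta$. Maximizing over actions completes the induction.

At $h=1$, (7) gives $V_1^*-V_1^{\widehat\pi}\le2H\eta=6H\varepsilon\Gamma$. $\square$

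## B Proof of Corollary 4.1

Both $\log(HN)$ and $\log(4dH)$ are at most $\zeta_1$, so $L\le3d\zeta_1+\log(1/\delta)$. Under (3), it follows that
$$\sqrt L\le2\sqrt{d\zeta_1}+\sqrt{H\zeta_2/\underline\beta}.$$
Substituting this into Theorem 4.1 gives (2).

Now suppose $\underline\beta\le H$. If $H\ge2$, Assumption 4.3 makes $I_1$ nonempty, so $\log\rho\le\rho\le H/\underline\beta\le\zeta_1$. Then $\log(1/\delta)\le\zeta_2+\log\rho\le\zeta_2+\zeta_1$, which implies (3). If $H=1$, only rewards are estimated. In that case (5) bounds the suboptimality by $2\sigma^2\sqrt d$, which is less than the first term of (2). $\square$

## C Proofs for Section 5

*Proof of Theorem 5.1.* We repeat Appendix A with a wider grid and the enlarged $L$. Let $M=d+H+1$ and $G=N^{-1}\mathbb Z\cap[-M,M]$, so that $|G|\le7dHN$.

Lemma A.1 now holds for $\operatorname{clip}_{h+1}(V_\nu)$ in place of $V_\nu$, for all $\nu\in[-M,M]^d$. To see this, replace $W$ by $\operatorname{clip}_{h+1}(W)$ in the rounding step. The rounding error is still at most $2/N$. Each level set of the clipped function at a positive grid point $t$ is either $\{V_u\ge t\}$ or empty.

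Define $\mathbb T_hV=\operatorname{clip}_h\big(\phi^\top(\theta_h+w_h(V))\big)$. For $0\le V\le H-h$ we have $\|w_h(V)\|_\infty\le H$, because $\beta\rho\le H$ on $I_h$. If $h=H$ or $\widehat\nu_{h+1}\in[-M,M]^d$, the proof of Lemma A.2 gives
$$\|\widehat\nu_h-\theta_h-w_h(\widehat V_{h+1})\|_\infty\le3\varepsilon\Gamma\le1,$$
and hence $\widehat\nu_h\in[-M,M]^d$. By backward induction, Lemma A.2 holds at every step.

The two operator properties still hold, since $r_h\in[0,1]$ implies $0\le\mathbb B_hV\le H-h+1$ whenever $0\le V\le H-h$. The induction (7) is therefore unchanged. So is Appendix B, because $\log(7dHN)\le\zeta_1$. $\square$

*Proof of Proposition 5.1.* **Instances.** Use states $s_0,s_+,s_-$, initial state $s_0$, actions $1,2$ and the uniform behavior policy. Set
$$\phi(s_0,a)=\mathbf e_a,\quad \phi(s_+,\cdot)=\mathbf e_1,\quad \phi(s_-,\cdot)=\mathbf e_2,\quad \theta_1=0,\quad \theta_2=(1,1/3).$$
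Let $\Delta=N^{-1/4}\le1/4$. In the first instance, $\psi_{1,1}$ and $\psi_{1,2}$ give $s_+$ mass $\frac12+\Delta$ and $\frac12-\Delta$, respectively, and put the remaining mass on $s_-$. The second instance swaps these two factors. The factors at step 2 are arbitrary and common to both. In both instances, the feature covariance is $I/2$ at each step.

Take $\delta=e^{-16\sqrt N}/5$ and $\underline\beta=\rho^{-1/3}$. The sample size condition $N\ge80\log(16/\delta)$ holds for large $N$.

**The dual assumption.** Let $V(s_+)\ne V(s_-)$. The function $F_{1,i}(V,\cdot)$ is concave and tends to $-\infty$. Taylor expansion of the log-moment generating function at zero gives
$$\partial_\beta F_{1,i}(V,\beta)=\frac{\operatorname{Var}_{\psi_{1,i}}(V)}{2\beta^2}+O(\beta^{-3})-\rho\qquad(\beta\to\infty).$$
For small $\rho$, this derivative is positive at $\beta=\rho^{-1/3}$, so there is a maximizer above $\underline\beta$.

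This applies to $V_2^*$. It also applies to each of the finitely many possible functions $\widehat V_2$. Indeed, if $s_+$ is observed $n$ times, then
$$\widehat V_2(s_+)=\frac n{n+1}\ne\frac{N-n}{3(N-n+1)}=\widehat V_2(s_-).$$
Thus, for fixed $N$ and small $\rho$, both versions of Assumption 4.3 hold.

**The lower bound.** As $\rho\to0$, the gap between the robust values of the two actions at $s_0$ tends to $4\Delta/3$. It therefore exceeds $\Delta$ for small $\rho$. The KL divergence between the laws of the two datasets is
$$2N\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16N\Delta^2=16\sqrt N.$$
Apply Lemma D.3 to the event that the learned policy gives action 2 probability at least $1/2$ at $s_0$. In one of the two instances, the suboptimality is then at least $\Delta/2$ with probability at least $e^{-16\sqrt N}/4>\delta$.

For fixed $N$ and $\rho\to0$, the second term of (2) is $O(\rho^{1/6}\sqrt{\log(1/\rho)})$ and vanishes. The first term converges to a quantity of order $c_1\sqrt{(\log N)/N}$. Choose $N$ so large that this limit is less than $\Delta/2$, and then choose $\rho$ small enough. $\square$

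## D Auxiliary Lemmas

**Lemma D.1 (Matrix Chernoff; Tropp, 2012, Corollary 5.2 and Remark 5.3).** *Let $X_\tau$ be independent positive semidefinite $d\times d$ matrices with $\|X_\tau\|\le1$ and $\sum_\tau\mathbb EX_\tau\succeq mI$, where $m>0$. Then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_\tau X_\tau\Big)\le m/2\Big)\le de^{-m/8}.$$

**Lemma D.2 (Hoeffding, 1963).** *Let $Y_\tau\in[0,1]$ be independent, let $\alpha\in\mathbb R^N$ be fixed, and let $L>0$. Then*
$$\mathbb P\Big(\Big|\sum_\tau\alpha^\tau(Y_\tau-\mathbb EY_\tau)\Big|>\|\alpha\|_2\sqrt L\Big)\le2e^{-2L}.$$

**Lemma D.3 (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2).** *For probability measures $P,Q$ and any event $E$,*
$$P(E)+Q(E^c)\ge\tfrac12e^{-D_{\rm KL}(P\|Q)}.$$
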